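# Occupation Law of the Supervisor-Searcher Gradient Algorithm under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SSC-SABB algorithm of Liu and Dai chooses between a stochastic approximation step and a Barzilai–Borwein step by comparing two function values, one of them weighted by a parameter $T$. We determine where its iterates spend their time when values and gradients carry Gaussian noise of fixed variance. The iterates are projected onto a convex body, the gains are $k^{-\gamma+o(1)}$ with $0<\gamma\le1$, and the Barzilai–Borwein stepsize may be capped but is not reset. Almost surely, the number of visits to each open set grows as a power of the iteration count, and we identify the exponent. If the gradient noise is strong enough, or if the gradient is sampled twice per iteration, a trichotomy follows. For $T>1$, the iterates concentrate on the global minimizers, and for $T<1$ on the global maximizers, provided that these are interior. For $T=1$, they concentrate on the stationary points, if there are any. Convexity of the objective is not required.

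**Key Words.** Noisy optimization, Barzilai–Borwein method, stochastic approximation, global optimization, occupation times.

## 1. Introduction

Consider the minimization of a smooth function $F$ whose values and gradients are observed with noise. Liu and Dai (Ref. 1) proposed to let two methods cooperate on this problem. The supervisor is the stochastic approximation (SA) method (Ref. 2), with prescribed gains $t_k$. The searcher is the Barzilai–Borwein (BB) method (Ref. 3), with stepsizes $\alpha_k$. Writing $f$ and $g_k$ for the observed values and gradients, their SSC-SABB algorithm is

$$x_{k+1}=\begin{cases}x_k-t_kg_k,&\text{if } Tf(x_k-t_kg_k)\le f(x_k-\alpha_kg_k),\\ x_k-\alpha_kg_k,&\text{otherwise.}\end{cases}$$

Without noise, they prove a convergence theorem for $T\le1$ and describe a cycle for $T>1$. With noise, they report experiments. The framework was developed further in Ref. 4, but we know of no description of the long-run behavior when the noise persists.

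We ask where the iterates spend their time, and how this depends on $T$. The deterministic theory suggests that lowering $T$ is the cautious choice. Under Gaussian noise, the role of $T$ can be reversed.

The mechanism is as follows. Each BB stepsize is the previous stepsize times a random factor, and each supervisor step resets it to $t_k$. A run of searcher steps can therefore amplify $t_k$ into a step of order one. Near a point $x$, this happens at a rate of about $t_k^{\beta(x)}$, where $\beta(x)$ is an index that is always less than 1. These jumps outweigh the drift of the supervisor, and the iterates accumulate where jumps are rarest. If $T>1$, a larger value of $F$ favors the searcher, so that high points are left sooner. If $T<1$, it favors the supervisor, and high points become traps.

We prove two theorems for the projected algorithm of Section 2. Theorem 4.1 states that, for $t_k=k^{-\gamma+o(1)}$ with $0<\gamma<1/\max\beta$, the fraction of the first $K$ iterates lying in a nonempty open set $U$ is almost surely

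$$K^{-\gamma(\max\beta-\sup_U\beta)+o(1)}.$$

This is the scaling of a Gibbs law with energy $-\beta$ and temperature $1/(\gamma\log K)$. Theorem 5.1 locates the maximizers of $\beta$ and gives the trichotomy stated in the abstract. For $T\ne1$ and dimension at least two, it also covers the one-sample algorithm at every noise level, once a large constant is added to $F$.

Several ingredients have precedents. Spikes in stochastic BB stepsizes are well known; see, e.g., Ref. 5. Power laws produced by random products go back to Kesten (Ref. 6), and were studied for stochastic optimizers in Ref. 7. The equation defining $\beta$ is of the type obtained by Beare and Toda (Ref. 8) for Markov multiplicative processes with reset. Concentration caused by long holding times is the idea of the trap model (Ref. 9).

The closest work is that of Pavlyukevich (Ref. 10). He injects Lévy noise whose index is a chosen function of the exact objective value. His process is trapped in the deepest well when the cooling exponent lies in a window determined by the values of the local minima. Engquist, Ren, and Yang (Ref. 11) prove global convergence for a state-dependent diffusion when the minimum value is known. Gelfand and Mitter (Ref. 12) add noise whose size is calibrated to the landscape. Gong, Ho, and Zhai (Ref. 13) require a candidate in a discrete set to win a growing number of noisy comparisons, much as the searcher does here. In our setting, the variable index and the cooling arise from a local algorithm by themselves. No exact value is observed, no noise is injected, and every $\gamma\in(0,1]$ works whatever the depths of the wells. Our conclusions concern time averages. Methods designed for global search can converge in stronger senses (Refs. 10–14).

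Section 2 specifies the algorithm and the noise. Section 3 constructs the index. Section 4 proves the occupation law, and Section 5 examines the effect of $T$.

## 2. SSC Gradient Algorithm with Noise

Let $D\subset R^n$ be compact and convex with nonempty interior, and let $\Pi$ be the projection onto $D$. We write $B(y,\delta)=\{x\in D:|x-y|\le\delta\}$. Throughout, we assume the following:

- (i) $F$ has a Lipschitz gradient on a neighborhood of $D$;
- (ii) $T,\sigma,\tau$ are positive constants;
- (iii) $t_k>0$ and $\log t_k/\log k\to-\gamma$, with $\gamma>0$.

At iteration $k$, conditionally on the past, draw $\hat g_k$ and $g_k$ from $N(\nabla F(x_k),\sigma^2I)$. In the *one-sample form*, $\hat g_k=g_k$, as in Ref. 1. In the *two-sample form*, they are independent, so that the direction is sampled afresh after the stepsize is computed. Every statement applies to both forms unless we say otherwise.

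Let $a_{k-1}$ be the stepsize used at iteration $k-1$. Put $\alpha_0=1$ and

$$\alpha_k=\chi\big(a_{k-1}M(g_{k-1},\hat g_k)\big),\qquad M(g,\hat g)=\frac{|g|^2}{g^\top(g-\hat g)}. \tag{1}$$

When the projection is inactive, $x_k-x_{k-1}=-a_{k-1}g_{k-1}$, and the argument of $\chi$ is exactly the BB stepsize. The safeguard $\chi$ is any Borel function such that, for some $A>0$,

$$|\chi(\alpha)|\le|\alpha|\ \text{ for all }\alpha,\qquad \chi(\alpha)=|\chi(-\alpha)|=\alpha\ \text{ for }0<\alpha\le A.$$

This includes the unrestricted stepsize, its absolute value, and their truncations at magnitude $A$.

Given $x_0\in D$, form the trial points $y_k=\Pi(x_k-t_kg_k)$ and $z_k=\Pi(x_k-\alpha_kg_k)$. With fresh independent $N(0,1)$ variables $\eta_k,\eta_k'$, set

$$(x_{k+1},a_k)=\begin{cases}(y_k,t_k),&\text{if }T[F(y_k)+\tau\eta_k]\le F(z_k)+\tau\eta_k',\\(z_k,\alpha_k),&\text{otherwise.}\end{cases} \tag{2}$$

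Given the trial points, the searcher is chosen with probability

$$\Phi\Big(\frac{TF(y_k)-F(z_k)}{\tau\sqrt{1+T^2}}\Big), \tag{3}$$

where $\Phi$ is the standard normal distribution function. By compactness, (3) lies in $[p_0,1-p_0]$ for some $p_0>0$. As both trial points tend to $x$, it tends to

$$p(x)=\Phi(\kappa F(x)),\qquad \kappa=\frac{T-1}{\tau\sqrt{1+T^2}}.$$

**Remark 2.1.** The stochastic experiments of Ref. 1 use the restrictions of Raydan (Ref. 15), which reset negative or extreme BB stepsizes. Such resets are not covered here.

## 3. Index of the Search Engine

Fix $\mu\in R^n$. Let $\hat G,G$ be $N(\mu,I)$ vectors, equal or independent according to the form of the algorithm. For $0\le s<1$, define an operator on bounded Borel functions on $R^n\setminus\{0\}$ by

$$(Q_{s,\mu}h)(g)=E\big[|M(g,\hat G)|^s\,h(G)\big].$$

Let $\rho(s,\mu)$ be its spectral radius, and put $\ell=\log\rho$ and $w(g)=\min(1,|g|)$. The letters $c,C$ denote positive constants that may change from line to line.

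Write $r=|g|$ and $u=g/r$. Then $M(g,\hat G)=r/(b-Z)$, where $b=r-u^\top\mu$ and $Z$ is $N(0,1)$. We have

$$\psi_s(b):=E|b-Z|^{-s}\le C(1+|b|)^{-s},\qquad \frac r{1+|b|}\le(1+|\mu|)\,w(g).$$

Hence, uniformly in $g$ and in bounded $\mu$,

$$E|M(g,\hat G)|^s\le Cw(g)^s. \tag{4}$$

In the other direction,

$$|M(g,\hat g)|\ge\frac r{r+|\hat g|}\ge\frac{w(g)}{1+|\hat g|}. \tag{5}$$

Choose $q>1$ with $sq<1$, and let $q'$ be its conjugate exponent. By (4) and the Hölder inequality, every random variable $Y$ satisfies

$$E\big[|M(g,\hat G)|^s|Y|\big]\le Cw(g)^s\|Y\|_{q'}. \tag{6}$$

**Lemma 3.1.** Let $0<s<1$.

- (i) We have $\rho(s,\mu)>0$, and there is $h=h_{s,\mu}$ with $Q_{s,\mu}h=\rho(s,\mu)h$ and $cw^s\le h\le w^s$.
- (ii) As $\mu'\to\mu$, $(Q_{s,\mu'}h)/h\to\rho(s,\mu)$ uniformly. Moreover, $\rho(s,\cdot)$ is continuous.
- (iii) If $(\hat G_j,G_j)$ are independent copies of $(\hat G,G)$, then
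$$\rho(s,\mu)=\lim_{N\to\infty}\Big(E\prod_{j=1}^N|M(G_{j-1},\hat G_j)|^s\Big)^{1/N}. \tag{7}$$
- (iv) The function $\ell(\cdot,\mu)$ is convex on $[0,1)$, vanishes at 0, and tends to $+\infty$ at 1.

**Proof.** (i) By (4) with exponent $sq$, the variables $|M(g,\hat G)|^s$ are uniformly integrable. Thus, they depend continuously on $g$ in $L^1$, with limit 0 as $g\to0$ and limit 1 as $|g|\to\infty$. By the Arzelà–Ascoli theorem on $R^n\cup\{\infty\}$, the operator $Q=Q_{s,\mu}$ is compact. By (5), $Qw^s\ge cw^s$, so $\rho>0$.

A compact positive operator on a Banach lattice with positive spectral radius has a nonzero nonnegative eigenvector for that radius (Ref. 16). Call it $h$. Since $h=Qh/\rho$, the variable $h(G)$ is not almost surely zero. Now (4) and (5) give the two bounds, after normalization.

(ii) Apply (6) with $Y=(\Lambda-1)h(G)$, where $\Lambda$ is the likelihood ratio of $\mu'$ to $\mu$. Since $\|\Lambda-1\|_{q'}\to0$, for each $\varepsilon\in(0,\rho)$ and all $\mu'$ near $\mu$ we have

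$$(\rho-\varepsilon)h\le Q_{s,\mu'}h\le(\rho+\varepsilon)h.$$

Iterating, and using that $h$ and $h_{s,\mu'}$ are comparable, we get $|\rho(s,\mu')-\rho|\le\varepsilon$.

(iii) The expectation equals $E[Q^N1(G)]$, and $Q1$ is comparable to $h$.

(iv) Convexity follows from (7) and the Hölder inequality, and $\rho(0,\mu)=1$ is clear. Let $I_1,I_2$ be the indicators of $\{1\le|g|\le2\}$ and $\{1\le|g|\le3\}$. For $g$ in the first shell, the second shell contains the cylinder

$$\{v:\ 0<u^\top v-r<1/2,\ |v-(u^\top v)u|\le1\}.$$

Restricting $\hat G$ and $G$ to it gives $QI_2\ge c(1-s)^{-1}I_1$. Also $QI_1\ge cI_2$ by (5). Both constants are independent of $s$. Therefore $\rho^2\ge c/(1-s)$. $\square$

Since $0<p(x)<1$, part (iv) shows that there is a unique $\beta(x)\in(0,1)$ with

$$p(x)\,\rho\big(\beta(x),\nabla F(x)/\sigma\big)=1. \tag{8}$$

The product $p(x)\rho(s,\nabla F(x)/\sigma)$ is less than 1 for $s<\beta(x)$ and greater than 1 for $s>\beta(x)$. Together with part (ii), this shows that $\beta$ is continuous. We put

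$$\beta^*=\max_D\beta<1,\qquad X^*=\{x\in D:\beta(x)=\beta^*\}.$$

## 4. Global Behavior of the SSC-SABB Algorithm

Let $L_K(U)$ be the number of indices $k<K$ with $x_k\in U$.

**Theorem 4.1.** Let $\{x_k\}$ be generated as in Section 2. Assume that $\gamma\beta^*<1$, which holds whenever $\gamma\le1$. Then, almost surely, every nonempty relatively open $U\subset D$ satisfies

$$\lim_{K\to\infty}\frac{\log L_K(U)}{\log K}=1-\gamma\Big(\beta^*-\sup_U\beta\Big). \tag{9}$$

The proof rests on three lemmas. Dividing $F$ and $\tau$ by $\sigma$ and multiplying all stepsizes by $\sigma$, we may take $\sigma=1$ in this section. Let $\mathcal F_k$ be generated by the draws made before iteration $k$. Call $k$ a *restart* if the supervisor was chosen at iteration $k-1$.

**Lemma 4.1.** Let $y\in D$ and $0<s<\beta(y)$. For every sufficiently small $\delta>0$, there is $C$ with the following property. If $k$ is a restart, $x_k\in B(y,\delta)$, and $k<l\le\infty$, then

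$$P\big(x_j\in B(y,2\delta)\text{ for all }k\le j\le l\mid\mathcal F_k\big)\ge1-C\sum_{j=k-1}^{l-1}t_j^s.$$

**Proof.** Let $h=h_{s,\nabla F(y)}$. Let $p^+$ be the maximum of (3) over trial points in $B(y,2\delta)$. By Lemma 3.1(ii), for small $\delta$ there is $\theta<1$ with

$$p^+Q_{s,\nabla F(x)}h\le\theta h,\qquad x\in B(y,2\delta).$$

Put $d_j=(t_j+|\alpha_j|)|g_j|$, and let $\nu$ be the first $j\ge k$ with $d_k+\dots+d_j>\delta$. Since $\Pi$ is nonexpansive, $x_j\in B(y,2\delta)$ for $k\le j\le\nu$. Both trial points lie in this ball for $k\le j<\nu$. Define

$$v_j=E\big[|a_{j-1}|^sh(g_{j-1})1_{\{\nu\ge j\}}\mid\mathcal F_k\big].$$

The event $\{\nu>j\}$ is decided before $\eta_j,\eta_j'$ are drawn. Separating the two cases of (2), we obtain

$$v_k\le t_{k-1}^s,\qquad v_{j+1}\le t_j^s+\theta v_j.$$

Hence $\sum_{j=k}^{l-1}v_j\le(1-\theta)^{-1}\sum_{j=k-1}^{l-1}t_j^s$. By (6) with $Y=|G|^s$,

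$$E\big[d_j^s1_{\{\nu\ge j\}}\mid\mathcal F_k\big]\le C(t_j^s+v_j).$$

Since $s<1$, the event $\nu<l$ implies $\sum_{j=k}^{l-1}d_j^s1_{\{\nu\ge j\}}\ge\delta^s$. The Markov inequality completes the proof. $\square$

**Lemma 4.2.** Let $S\subset D$ be nonempty and compact, $\max_S\beta<s<1$, $y\in D$, and $\delta>0$. Put $N_k=\lceil(\log k)^2\rceil$. For all large $k$, on the event $x_k\in S$,

$$P\big(\text{some restart }j\in(k,k+N_k]\text{ has }x_j\in B(y,\delta)\mid\mathcal F_k\big)\ge t_k^s.$$

**Proof.** Replacing the target by a smaller ball, we may assume that the whole Euclidean ball of radius $\delta$ about $y$ lies in $D$. By compactness, it suffices to treat $x_k$ in a neighborhood of a given $\bar x\in S$.

Fix $s'\in(\beta(\bar x),s)$, and let $h=h_{s',\nabla F(\bar x)}$. Let $\mathcal E$ be the event

$$|M(g,\hat G)|\le R,\qquad 1/R\le|G|\le R.$$

By (4), $P(\mathcal E)\to1$ as $R\to\infty$, uniformly in $g$ and in bounded $\mu$. By (6) and Lemma 3.1(ii), we can choose $R\ge2$ and $\varepsilon>0$ such that

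$$p^-E\big[|M(g,\hat G)|^{s'}h(G)1_{\mathcal E}\big]\ge h(g) \tag{10}$$

for all $g$ and all $\mu\in\nabla F(B(\bar x,2\varepsilon))$. Here $p^-$ is the minimum of (3) over trial points in $B(\bar x,2\varepsilon)$.

Let $x_k\in B(\bar x,\varepsilon)$, $N=N_k-4$, and $a_*=N^{-2}$. For large $k$, we have $t_j<a_*$ for all $j\ge k$, as well as $R^2a_*\le A$ and $(N+1)R^2a_*\le\varepsilon$.

*Step 1: Amplification.* With probability at least $c$, iteration $k$ chooses the supervisor and $1\le|g_k|\le2$. Condition on this. Call a later iteration $j$ good if it chooses the searcher and $(g_{j-1},\hat g_j,g_j)$ satisfies the inequalities defining $\mathcal E$. For $j\ge k$, put

$$V_j=|a_j|^{s'}h(g_j)\,1_{\{k+1,\dots,j\text{ are all good}\}}.$$

Stop at the first $j>k$ that is not good, or has $|a_j|\ge a_*$, or equals $k+N$.

At a good iteration up to this time, $\chi$ does not alter the magnitude of the stepsize, and both trial points are within $R^2a_*$ of $x_j$. They therefore lie in $B(\bar x,2\varepsilon)$. By (10), the stopped process is a submartingale. It starts above $ct_k^{s'}$ and never exceeds 1. Also, $N$ consecutive good iterations have probability at most $(1-p_0)^N=o(t_k^{s'})$.

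Consequently, with probability at least $ct_k^{s'}$, we reach an index $j\le k+N+1$ with

$$a_*\le|a_{j-1}|\le Ra_*,\qquad 1/R\le|g_{j-1}|\le R.$$

*Step 2: Aiming.* Choose $y'\in B(y,\delta/2)$ with $|y'-x_j|\ge\delta/2$. Let $e$ be the unit vector from $x_j$ toward $y'$, and put $R_1=\max(8,\,4\operatorname{diam}D/A)$. The set

$$\Big\{v:\ |v+R_1e|\le R_1/4,\ \ \big||g_{j-1}|-g_{j-1}^\top v/|g_{j-1}|\big|\ge1\Big\}$$

contains a ball of radius $1/2$. With probability at least $c$, both $\hat g_j$ and $g_j$ fall in this set and the searcher is chosen. Then $c\le|M(g_{j-1},\hat g_j)|\le R$, so that

$$ca_*\le|a_j|\le R^2a_*,\qquad |x_{j+1}-x_j|\le Ca_*.$$

*Step 3: Jump.* Write $a=a_j$, $g=g_j$, $v=y'-x_{j+1}$, and define

$$\alpha^\circ=a-g^\top v/|g|^2,\qquad g^\circ=-v/\alpha^\circ.$$

We have $-g^\top e\ge3R_1/4$ and $|v|/|g|\le A/3$. Hence, for large $k$, $c\le\alpha^\circ\le A/2$ and $|g^\circ|\le C$. Moreover, $x_{j+1}-\alpha^\circ g^\circ=y'$, and direct substitution gives

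$$\frac1{aM(g,\hat g)}=\frac1{\alpha^\circ}-\frac{g^\top(\hat g-g^\circ)}{a|g|^2}.$$

Suppose that $\hat g_{j+1}$ and $g_{j+1}$ are within $c'a_*$ of $g^\circ$, where $c'$ is a sufficiently small constant. Then $aM(g,\hat g_{j+1})\in(0,A]$, and $|z_{j+1}-y'|\le\delta/4$. This event has probability at least $ca_*^{2n}$.

With further probability at least $c$, iteration $j+1$ chooses the searcher and iteration $j+2$ chooses the supervisor with $|g_{j+2}|\le1$. Then $j+3\le k+N_k$ is a restart, and $x_{j+3}\in B(y,\delta)$. The total probability is at least $ct_k^{s'}N^{-4n}$, which exceeds $t_k^s$ for large $k$. $\square$

**Lemma 4.3.** Let $S\subset D$ be nonempty and compact, and let $y\in D$. Let $0<s_1<\min(\beta(y),1/\gamma)$ and $\max_S\beta<s_2<1$. For sufficiently small $\delta>0$, put $B=B(y,2\delta)$ and $W_K=\#\{K\le k<3K:x_k\in B\}$. Then, almost surely, for all large $K$,

$$\#\{K\le k<2K:x_k\in S\setminus B\}\le K^{\gamma s_2}\big(K^{-\gamma s_1}W_K+1\big). \tag{11}$$

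**Proof.** Let $H=\lceil K^{\gamma s_1}\rceil$ and $N=N_{2K}$. We define successive trials. A trial begins at the first $k\in[K,2K)$, not before the end of the preceding trial, with $x_k\in S$. It waits at most $N$ iterations for a restart in $B(y,\delta)$, and ends if there is none. Otherwise, it continues until the iterate leaves $B$ or has stayed in $B$ for $H$ iterations. In the latter case, the trial succeeds. For large $K$, all trials end before $3K$.

Fix $s'\in(\max_S\beta,s_2)$. Apply Lemma 4.2 with an exponent in $(\max_S\beta,s')$, and Lemma 4.1 with an exponent in $(s_1,\beta(y))$. For large $K$, each trial succeeds with conditional probability at least $\pi_K=K^{-\gamma s'}$.

Let there be $J$ trials and $Y$ successes. An indicator $I$ with mean at least $\pi_K$ satisfies $Ee^{-I}\le e^{-\pi_K/2}$. Since $J\le K$, successive conditioning gives $E\exp(\pi_KJ/2-Y)\le1$. By the Markov inequality and the Borel–Cantelli lemma, almost surely

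$$\pi_KJ/2\le Y+2\log K\qquad\text{for all large }K.$$

Every index counted on the left of (11) belongs to a waiting phase, so there are at most $NJ$ of them. Also $Y\le W_K/H$. Since $s'<s_2$, the logarithmic factors are absorbed and (11) follows. $\square$

**Proof of Theorem 4.1.** For the lower bound, take $S=D$ and $\beta^*<s_2<\min(1,1/\gamma)$. The left side of (11) is at least $K-W_K$. Hence, for large $K$,

$$L_{3K}(B)\ge W_K\ge\tfrac14K^{1-\gamma(s_2-s_1)}.$$

Almost surely, this holds simultaneously for $y$ in a countable dense set and all admissible rational $s_1,s_2,\delta$. Choose $B\subset U$, with $s_1$ close to $\sup_U\beta$ and $s_2$ close to $\beta^*$. This gives the lower bound in (9).

The upper bound is trivial if $\sup_U\beta=\beta^*$. Otherwise, choose rationals

$$\sup_U\beta<s_0<s_2<s_1<\beta^*.$$

Take $S=\{\beta\le s_0\}\supset U$, a fixed $y\in X^*$, and $B$ disjoint from $S$. Since $W_K\le2K$, (11) shows that $S$ is visited at most $3K^{1-\gamma(s_1-s_2)}$ times during $[K,2K)$. Sum over dyadic blocks, and let $s_1\to\beta^*$ and $s_2\to\sup_U\beta$. Again, only countably many events are involved. $\square$

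**Corollary 4.1.** Under the assumptions of Theorem 4.1, the following hold almost surely.

- (i) For each neighborhood of $X^*$, the fraction of the first $K$ iterates outside it is $O(K^{-\theta})$ for some $\theta>0$.
- (ii) Every point of $D$ is a cluster point of $\{x_k\}$.
- (iii) If $F$ is not constant on $D$, then $K^{-1}\sum_{k<K}[F(x_k)-\min_DF]=K^{-o(1)}$.

**Proof.** Parts (i) and (ii) are immediate from (9). For (iii), let $O$ be the relative interior in $D$ of the set of global minimizers. On $O$, the function $F$ is constant and $\nabla F=0$, so $\beta$ is constant on the closure of $O$. Since $D$ is connected and $O\ne D$, the set $X^*$ contains a point outside $O$. Arbitrarily near this point, there are open balls on which $F-\min_DF$ is bounded away from zero. Apply (9) to them. $\square$

Part (iii) applies even to strongly convex quadratics. Whatever the value of $T$, the average loss has no polynomial rate.

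**Remark 4.1.** The threshold $1/\beta^*$ for $\gamma$ cannot be raised. Suppose that $\gamma\beta^*>1$ and $\beta$ is not constant. Choose $y$ and $s$ with $1/\gamma<s<\beta(y)<\beta^*$. Then $\sum t_k^s<\infty$. By Lemmas 4.1 and 4.2, with positive probability the iterates eventually remain in a small ball about $y$ that is disjoint from $X^*$.

## 5. Effect of the Supervision Parameter

Define

$$X=\begin{cases}\text{the set of global minimizers of }F\text{ on }D,&T>1,\\ \{x\in D:\nabla F(x)=0\},&T=1,\\ \text{the set of global maximizers of }F\text{ on }D,&T<1.\end{cases}$$

**Theorem 5.1.** Assume that $X$ lies in the interior of $D$ if $T\ne1$, and that $X$ is nonempty if $T=1$. Then $X^*=X$ in each of the following cases:

- (a) the two-sample form is used;
- (b) the one-sample form is used, and $\sigma\ge\sigma_0(F,D,T,\tau)$;
- (c) the one-sample form is used, $n\ge2$, $T\ne1$, and $F$ is replaced by $F+C_0$, with $C_0$ sufficiently large depending on $F,D,T,\sigma,\tau$.

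In these cases, for $0<\gamma\le1$, the fraction of iterates in any neighborhood of $X$ tends to 1 almost surely. In particular, $K^{-1}\sum_{k<K}F(x_k)$ tends almost surely to $\min_DF$ if $T>1$, and to $\max_DF$ if $T<1$.

Adding a constant to the objective, as in (c), is a device already used in Ref. 1. By (8), the proof requires a comparison of $\rho(s,\mu)$ with $\rho(s,0)$. By rotation invariance, $\rho$ depends on $\mu$ only through $|\mu|$.

We use the following result (Ref. 17, Chapters II and VII). A simple isolated eigenvalue of a holomorphic family of bounded operators continues holomorphically, with the usual perturbation series. The rest of the spectrum stays in any prescribed neighborhood of the rest of the unperturbed spectrum.

**Lemma 5.1.** Let $0<s<1$.

- (i) In the two-sample form, $\rho(s,\mu)>\rho(s,0)$ for all $\mu\ne0$.
- (ii) In the one-sample form, the same holds for $0<|\mu|\le m_0(s,n)$.
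- (iii) In both forms, $-|\mu|^2/2\le\ell(s,\mu)-\ell(s,0)\le n\log2+|\mu|^2$.
- (iv) In the one-sample form with $n\ge2$, there are $\lambda_0,s_0,C_1>0$, depending only on $n$, such that $\ell(s,0)\ge\lambda_0s$ for all $s$, and
$$\ell(s,\mu)\ge e^{-C_1|\mu|^2}\ell(s,0)\qquad\text{for }s\le s_0\text{ and all }\mu.$$

**Proof.** (i) The factors in (7) are independent. Write $G=\mu+\xi$ and $u=G/|G|$. The function $\psi_s$ is even and nonincreasing on $[0,\infty)$, being a convolution of two such functions. Hence

$$\rho(s,\mu)=E\big[|\mu+\xi|^s\psi_s(u^\top\xi)\big]\ge\int|\mu+\xi|^s\,\omega(|\xi|)\,d\xi,$$

with equality at $\mu=0$. Here $\omega(r)=(2\pi)^{-n/2}e^{-r^2/2}\psi_s(r)$ is strictly decreasing. By the substitution $\xi\mapsto-\mu-\xi$, the last integral minus $\rho(s,0)$ equals

$$\frac12\int\big(|\mu+\xi|^s-|\xi|^s\big)\big(\omega(|\xi|)-\omega(|\mu+\xi|)\big)\,d\xi>0.$$

(ii) Averaging over the orthogonal group, we may take $h=h_{s,0}$ radial. The operator

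$$\mathcal Pv=\frac{Q_{s,0}(hv)}{\rho(s,0)\,h}$$

is Markov. By (5), its kernel dominates a fixed nonzero measure. By the Doeblin theorem, it has a unique invariant law $\pi$, necessarily orthogonally invariant. Its eigenvalue 1 is simple, and the rest of its spectrum lies in a smaller disc. By (6), $\mathcal P$ maps $L^{q'}(N(0,I))$ boundedly into the bounded functions.

Replace $N(0,I)$ by a nearby isotropic Gaussian law with likelihood ratio $\Lambda$. Then $\rho$ is multiplied by the leading eigenvalue of $v\mapsto\mathcal P(\Lambda v)$.

For the law $N(0,(1+\varepsilon)I)$, we have $\Lambda=1+\varepsilon(|g|^2-n)/2+O(\varepsilon^2)$. The eigenvalue remains 1, because $M$ is homogeneous of degree zero. Its first-order term therefore gives $\pi(|g|^2)=n$. Writing $\zeta(g)$ for the first coordinate of $g$, we obtain $\pi(\zeta)=0$ and $\pi(\zeta^2)=1$.

For the law $N(me_1,I)$, we have $\Lambda=1+m\zeta+m^2(\zeta^2-1)/2+O(|m|^3)$. The second-order expansion is thus

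$$\frac{\rho(s,me_1)}{\rho(s,0)}=1+m^2\sum_{j\ge1}\pi(\zeta\,\mathcal P^j\zeta)+O(|m|^3).$$

Now $|M(g,G)|^s=|1-g^\top G/|g|^2|^{-s}$, and $|1-z|^{-s}>|1+z|^{-s}$ for $z>0$. The component of $G$ orthogonal to $g$ averages to zero. Pairing $G$ with $-G$, we see that $\mathcal P$ maps a positive radial multiple of $\zeta$ to another such function. Hence every term of the series is positive.

(iii) For the lower bound, (i) leaves only the one-sample form. The product in (7) is unchanged when all the $G_j$ change sign. The likelihood ratio of $\mu$ to 0, symmetrized under this change, is

$$e^{-(N+1)|\mu|^2/2}\cosh\Big(\mu^\top\sum_{j=0}^NG_j\Big)\ge e^{-(N+1)|\mu|^2/2}.$$

For the upper bound, the density of $N(\mu,I)$ is at most $2^{n/2}e^{|\mu|^2/2}$ times that of $N(0,2I)$. Each step draws at most two vectors, and $M$ is homogeneous of degree zero.

(iv) Put $\lambda(\mu)=E\log|M(G_0,G_1)|$. By (7) and the Jensen inequality, $\ell(s,\mu)\ge s\lambda(\mu)$. The two-sample value of $\rho(s,\mu)$ is $E|M(G_0,G_1)|^s$. Differentiating the inequality in (i) at $s=0$ gives $\lambda(\mu)\ge\lambda_0:=\lambda(0)$.

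We claim that $\lambda_0>0$. At $\mu=0$, we have $M=r/(r-Z)$, with $r=|G_0|$ independent of $Z$. The variable $V=|Z|/\sqrt{r^2+Z^2}$ has density proportional to $(1-v^2)^{(n-2)/2}$ on $(0,1)$. By the symmetry of $Z$,

$$2\lambda_0=E\varphi(V),\qquad\varphi(v)=\log\frac{1-v^2}{|1-2v^2|}.$$

The function $\varphi$ is positive for $0<v^2<2/3$ and negative for $v^2>2/3$. Since $n\ge2$,

$$\int_0^1\varphi(v)(1-v^2)^{\frac{n-2}2}dv\ge3^{-\frac{n-2}2}\int_0^1\varphi(v)\,dv=3^{-\frac{n-2}2}\big[2\log2-\sqrt2\log(1+\sqrt2)\big]>0.$$

This proves the claim. By convexity, $\ell(s,0)\le2s\,\ell(1/2,0)$ for $s\le1/2$. Therefore

$$\ell(s,\mu)\ge c\,\ell(s,0)\qquad\text{for }s\le1/2\text{ and all }\mu. \tag{12}$$

It remains to treat small $\mu=me_1$. On $L^2(N(0,I))$, the operator $Q_{s,\mu}$ has kernel $|M(g,g')|^s\exp(m\zeta(g')-m^2/2)$. By (4) and (5), $E|M(G_0,G_1)|^{\pm1/2}<\infty$. Hence this is a holomorphic family of Hilbert–Schmidt operators for complex $|s|<1/8$ and $|m|<1$.

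At $(0,0)$, it is the projection onto the constants. Nearby, it thus has exactly one eigenvalue of modulus greater than $1/2$, and this eigenvalue is holomorphic. For real $s\ge0$ and real $m$, it equals $\rho(s,me_1)$, which is at least 1 and has a bounded positive eigenfunction.

So $\ell$ extends holomorphically near $(0,0)$. It vanishes at $s=0$ and is even in $m$. Consequently, for small $s$ and $\mu$,

$$|\ell(s,\mu)-\ell(s,0)|\le Cs|\mu|^2\le C|\mu|^2\ell(s,0).$$

Together with (12), this proves (iv). $\square$

**Proof of Theorem 5.1.** Put $\mu(x)=\nabla F(x)/\sigma$. On $X$, we have $\mu=0$ and $p$ is constant. Thus $\beta$ takes a single value $s$ on $X$, which does not depend on $\sigma$. Fix $x^\circ\in X$. By (8), it suffices to prove that

$$\log p(x)+\ell(s,\mu(x))>0=\log p(x^\circ)+\ell(s,0),\qquad x\notin X. \tag{13}$$

*Cases (a) and (b).* In case (b), take $\sigma$ so large that $\max_D|\mu|\le m_0(s,n)$. By Lemma 5.1(i)–(ii), $\ell(s,\mu(x))\ge\ell(s,0)$, with strict inequality if $\mu(x)\ne0$. If $T\ne1$, then $p(x)>p(x^\circ)$. If $T=1$, then $p\equiv1/2$ and $\mu(x)\ne0$. In both situations, (13) follows.

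*Case (c).* Put $\Delta(x)=|F(x)-F(x^\circ)|$. There is $C_2$, independent of $C_0$, such that

$$|\mu(x)|^2\le C_2\Delta(x),\qquad x\in D.$$

Indeed, let $L>0$ be a Lipschitz constant of $\nabla F$. Near $X$, the points $x\pm\nabla F(x)/L$ lie in $D$, which gives $|\nabla F(x)|^2\le2L\Delta(x)$. Away from $X$, the bound follows from compactness.

Let $T<1$. Since $\Phi'(z)/\Phi(z)\ge|z|$ for $z<0$, for large $C_0$ we have

$$\log p(x)-\log p(x^\circ)\ge\kappa^2\big(C_0+\min_DF\big)\Delta(x). \tag{14}$$

By Lemma 5.1(iii), (13) holds once the coefficient in (14) exceeds $C_2/2$.

Let $T>1$, and put $\Psi=-\log\Phi$. As $z\to\infty$, we have $\Psi(z)\sim1-\Phi(z)$ and $-(\log\Psi)'(z)\to\infty$. For large $C_0$, it follows that

$$-\log p(x)<e^{-C_1C_2\Delta(x)}\big[-\log p(x^\circ)\big],\qquad x\notin X.$$

Also $s\le-\log p(x^\circ)/\lambda_0\le s_0$ for large $C_0$. Since $-\log p(x^\circ)=\ell(s,0)$, Lemma 5.1(iv) shows that the right side of the last display is at most $\ell(s,\mu(x))$. This is (13).

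The statements about the iterates follow from Corollary 4.1(i). $\square$

**Remark 5.1.** The ascent for $T<1$ also occurs when the maximizers lie on the boundary, as for a convex quadratic on a box. Let $x^\circ$ be any global maximizer of $F$ on $D$, and let $x\in X^*$. Compare the two points at $s=\beta^*$, using (14) and Lemma 5.1(iii). In either form, this gives

$$\kappa^2\big(C_0+\min_DF\big)\big[\max_DF-F(x)\big]\le n\log2+\tfrac32\max_D|\mu|^2.$$

Thus, for $\gamma\le1$, the algorithm applied to $F+C_0$ spends almost all of its time where $F$ is within $O(1/C_0)$ of its maximum.

## 6. Conclusions

Under Gaussian noise, the occupation times of the projected SSC-SABB algorithm are governed by the index (8). The supervisor acts by resetting the stepsize of the searcher, and its own descent does not appear in the exponents. Under the conditions of Theorem 5.1, the choice $T>1$ gives global minimization in time average, while $T<1$ gives global maximization.

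These results are asymptotic. Corollary 4.1(iii) shows that the average loss improves very slowly, and nothing is claimed about the short runs reported in Ref. 1. We have not proved convergence in probability of the last iterate. We also leave open whether Lemma 5.1(ii) holds for every $\mu\ne0$, which would remove the restrictions in cases (b) and (c) of Theorem 5.1.

## References

1. LIU, W., and DAI, Y. H., *Minimization Algorithms Based on Supervisor and Searcher Cooperation*, Journal of Optimization Theory and Applications, Vol. 111, pp. 359–379, 2001.
2. ROBBINS, H., and MONRO, S., *A Stochastic Approximation Method*, Annals of Mathematical Statistics, Vol. 22, pp. 400–407, 1951.
3. BARZILAI, J., and BORWEIN, J. M., *Two-Point Step Size Gradient Methods*, IMA Journal of Numerical Analysis, Vol. 8, pp. 141–148, 1988.
4. SIRLANTZIS, K., LAMB, J. D., and LIU, W. B., *Novel Algorithms for Noisy Minimization Problems with Applications to Neural Networks Training*, Journal of Optimization Theory and Applications, Vol. 129, pp. 325–340, 2006.
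5. JIN, C., et al., *Adaptive Bregman Proximal Stochastic Gradient with a Stabilized Barzilai–Borwein Step Size*, arXiv:2608.12009, 2026.
6. KESTEN, H., *Random Difference Equations and Renewal Theory for Products of Random Matrices*, Acta Mathematica, Vol. 131, pp. 207–248, 1973.
7. HODGKINSON, L., and MAHONEY, M. W., *Multiplicative Noise and Heavy Tails in Stochastic Optimization*, arXiv:2006.06293, 2020.
8. BEARE, B. K., and TODA, A. A., *Determination of Pareto Exponents in Economic Models Driven by Markov Multiplicative Processes*, Econometrica, Vol. 90, pp. 1811–1833, 2022.
9. BOUCHAUD, J. P., *Weak Ergodicity Breaking and Aging in Disordered Systems*, Journal de Physique I, Vol. 2, pp. 1705–1713, 1992.
10. PAVLYUKEVICH, I., *Lévy Flights, Non-Local Search and Simulated Annealing*, Journal of Computational Physics, Vol. 226, pp. 1830–1844, 2007.
11. ENGQUIST, B., REN, K., and YANG, Y., *Adaptive State-Dependent Diffusion for Derivative-Free Optimization*, arXiv:2302.04370, 2023.
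12. GELFAND, S. B., and MITTER, S. K., *Recursive Stochastic Algorithms for Global Optimization in $R^d$*, SIAM Journal on Control and Optimization, Vol. 29, pp. 999–1018, 1991.
13. GONG, W. B., HO, Y. C., and ZHAI, W., *Stochastic Comparison Algorithm for Discrete Optimization with Estimation*, SIAM Journal on Optimization, Vol. 10, pp. 384–404, 1999.
14. ZHOU, Z., and SPALL, J. C., *Blind Random Search with Noisy Measurements: Almost Sure Convergence and Convergence Rates*, arXiv:2610.33302, 2026.
15. RAYDAN, M., *The Barzilai and Borwein Gradient Method for the Large Scale Unconstrained Minimization Problem*, SIAM Journal on Optimization, Vol. 7, pp. 26–33, 1997.
16. KREIN, M. G., and RUTMAN, M. A., *Linear Operators Leaving Invariant a Cone in a Banach Space*, Uspekhi Matematicheskikh Nauk, Vol. 3, pp. 3–95, 1948.
17. KATO, T., *Perturbation Theory for Linear Operators*, 2nd Edition, Springer, Berlin, Germany, 1976.
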